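# Light-Cone Reversal and the Classical Complexity of Locality-Aware Natural Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-aware natural gradient propagates the generators of a variational circuit to its output, keeps the pairs whose supports overlap, and estimates their covariances from classical shadows. We ask whether small supports alone make the retained set sparse, and whether the shadows are then needed. Both questions reduce to one about arbitrary unitaries. If every input qubit influences at most $s$ outputs, how many inputs can influence a single output? We prove that the maximum lies between $(s-1)!$ and $(12s^3)^s$, whatever the number of qubits, the depth or the connectivity. It follows that if the propagated generators of a layered ansatz have bounded supports, then the mask and the exact quantum Fisher information matrix (QFIM) have a bounded number of entries per row and layer. The QFIM can then be computed classically from the generators alone. This simulation is stable: on $n$ qubits, generator error $\tau$ gives entrywise error $O_s(n\tau)$. In contrast, for every fixed $\tau>0$, estimating one retained entry is BQP-hard at support size and truncation level $O(\log(1/\tau))$.

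## 1 Introduction

Quantum natural gradient [18] preconditions the updates of a variational circuit with the QFIM, whose entries are covariances of the circuit generators propagated to the output. Naved, Xie, Szpankowski and Grama [14] build a tractable surrogate from this representation. They compute the propagated generators classically and truncate them to Pauli weight $k$. They then discard pairs with disjoint supports and estimate the remaining covariances from one shadow dataset [10]. Their sample bound grows quadratically with the largest number $d_\Omega$ of retained entries in a row. They attribute the sparsity of this mask to local circuit structure and leave large circuits with dense connectivity for future work.

We examine the most favorable case for this method, in which every propagated generator acts on a few qubits, and we assume nothing about the entangling unitaries. Two questions arise. Can the mask still be dense, because many small supports share a qubit? And does the quantum device supply anything that the propagated generators do not already determine efficiently?

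Both questions compare two directions of propagation. The method computes *forward* light cones, whereas mask degree and classical simulation depend on *backward* light cones. Double counting bounds only the average backward cone, and for classical reversible maps the largest one is unbounded. For example, the map that adds the parity of all other bits to the first bit lets each input affect at most two outputs, while its first output depends on every input. As a unitary, however, this map spreads $Z_1$ over all qubits. We show that no unitary can avoid such spreading.

1. **Reversal.** Forward cones of size at most $s$ force backward cones of size $2^{O(s\log s)}$ (Theorem 4.1). This rate is optimal (Proposition 6.1).
2. **Sparsity and simulation.** Bounded supports force a sparse mask and a sparse, classically computable QFIM (Theorem 5.1). The simulation tolerates generator errors $\tau=o(1/n)$ (Theorem 5.2).
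3. **Hardness.** At any fixed positive error, the shadow step can solve a BQP-hard problem (Theorem 6.2).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the reversal theorem, and Section 5 applies it to the metric. Section 6 constructs circuits showing the limits of these results, and Section 7 lists open questions. Full proofs are in the appendices.

## 2 Related Work

Arrighi, Nesme and Werner [2] show that the influence graph of $W^\dagger$ is the transpose of that of $W$. They implement $W$, with ancillas, in a depth controlled by the degree of this graph. On a lattice, transposition makes the inverse of a quantum cellular automaton local. Without a lattice, it only exchanges the two degrees and does not bound one by the other. Lorenz and Barrett [12] study general influence graphs of unitaries and observe that subsystem dimensions restrict which graphs occur. We know of no earlier bound on the largest backward cone in terms of the largest forward cone alone. Ranard, Walter and Witteveen [15] round approximate automata in one dimension. They note that an approximately local homomorphism may miss a site, and our hardness construction exploits a related effect.

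Tüysüz et al. [19] evaluate a variational metric classically by propagating generators backward through the circuit. Our simulation uses only the forward generators already computed in [14], so its cost does not depend on the gate complexity of the entangling unitaries.

The proof of reversal uses three known ideas. The first is the commutation of support algebras [4, 17]. The second is Finner's inequality [7], in the entropic form used for read-$k$ families [9]. The third is the method of choosing a maximal core and coloring randomly, from work on sunflowers [1, 6, 16]. Our addition is to run the last argument with projectors on Hilbert–Schmidt space in place of scalar weights. The extremal circuit is a prefix-sum encoding on a tree, in the spirit of partial-sum data structures [8].

## 3 Background and Setup

### 3.1 Operators and light cones

For a set $C$ of qubits, let $\mathsf M_C$ be the algebra of operators supported in $C$. We write $\overline{\mathrm{tr}}$ for the normalized trace, $\|a\|_2^2=\overline{\mathrm{tr}}(a^\dagger a)$, and $\|a\|$ for the operator norm. The map $\mathcal D_C$ deletes all Pauli terms that act nontrivially on $C$. It averages over conjugation by the Paulis on $C$, so it contracts both norms.

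Let $W$ be a unitary on $n$ qubits. The *forward cone* $S_i$ of input $i$ is the smallest set with $W\mathsf M_iW^\dagger\subseteq\mathsf M_{S_i}$. The *backward cone* $I_x$ of output $x$ is the smallest set with $W^\dagger\mathsf M_xW\subseteq\mathsf M_{I_x}$. These are supports of operators after all cancellations, so they can be much smaller than the cones in a circuit diagram.

**Lemma 3.1** (Transposition [2]). $I_x=\{i:x\in S_i\}$.

*Proof.* Both $x\notin S_i$ and $i\notin I_x$ say that $W\mathsf M_iW^\dagger$ commutes with $\mathsf M_x$. □

### 3.2 Circuit model and surrogate metric

We use the rotation layers of [14, Figure 8] with arbitrary fixed unitaries $V_t$ between them:

$$U(\theta)=V_LR_L\cdots V_1R_1,\qquad R_t=\bigotimes_{i=1}^n e^{\mathrm i\beta_{t,i}Z_i}e^{\mathrm i\alpha_{t,i}Y_i},\qquad|\psi\rangle=U(\theta)|0^n\rangle .$$

There are $p=2nL$ parameters. Let $W_t=V_LR_L\cdots R_{t+1}V_t$. The two propagated generators at position $(t,i)$ are

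$$\widetilde G_{t,i,Y}=W_te^{\mathrm i\beta_{t,i}Z_i}Y_ie^{-\mathrm i\beta_{t,i}Z_i}W_t^\dagger,\qquad \widetilde G_{t,i,Z}=W_tZ_iW_t^\dagger .$$

They are anticommuting Hermitian unitaries, and they generate $W_t\mathsf M_iW_t^\dagger$. Indexing parameters by $j$ and $l$, the QFIM is [14, Lemma 3.1]

$$F_{jl}=4\,\mathrm{Re}\big(\langle\widetilde G_j\widetilde G_l\rangle_\psi-\langle\widetilde G_j\rangle_\psi\langle\widetilde G_l\rangle_\psi\big).\tag{1}$$

The truncation $T_k$ deletes Pauli terms of weight above $k$. We set $\tau_{\max}=\max_j\|\widetilde G_j-T_k\widetilde G_j\|$, with the maximum over all parameters. The mask $\Omega_k$ consists of the diagonal and the pairs whose truncated generators have overlapping supports. Its largest row size is $d_\Omega$. The surrogate $F^{(\Omega)}$ is given by (1) with truncated generators on the mask, and is zero elsewhere.

**Definition 3.2** (Localized circuit). The circuit is *$(s,\tau)$-localized at $\theta$* if, for each $(t,i)$, both generators at $(t,i)$ are within operator-norm distance $\tau$ of Hermitian operators supported in a common set of at most $s$ qubits. We call these operators the *approximants*.

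If the two truncated generators at each position have joint support of size at most $s$, they are approximants with $\tau=\tau_{\max}$. If $\tau=0$, every forward cone of every $W_t$ has size at most $s$, and truncation at $k\ge s$ is lossless.

## 4 Light-Cone Reversal

Throughout, $\Delta_s=(12s^3)^s$.

**Theorem 4.1** (Light-cone reversal). *If every forward cone of an $n$-qubit unitary $W$ has size at most $s$, then every backward cone has size at most $\Delta_s$.*

*Proof outline.* Suppose that many groups of inputs reach a common core $C$ and have disjoint cones outside it. Their actions on $C$ commute, and an entropy inequality shows that at most $s|C|$ of them can act nontrivially on an operator at once. This does not bound the number of groups, since different groups may act on different small subspaces. We therefore attach a projector to each input in $I_x$ and bound the norm of their sum. A maximal choice of $C$ and a random coloring produce $3s^2$ groups that all act substantially on one operator, which is impossible. See Appendix A for the complete argument. □

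Applying the theorem to $W^\dagger$ gives the same statement with the directions exchanged. It also shows that a one-sided bound suffices for the circuit representation of [2].

**Corollary 4.2** (One-sided locality implies constant depth). *Under the same hypothesis, $W\otimes W^\dagger$ has a circuit of depth at most $s\Delta_s+1$ whose gates act on at most $s+1$ qubits.*

*Proof.* Following [2], conjugate the swap of qubit $i$ with its copy by $W\otimes I$. The resulting gates commute, and gate $i$ acts on $S_i$ and one copy qubit. Their product is $W\otimes W^\dagger$ times the swap of the two registers. By Theorem 4.1, each gate overlaps fewer than $s\Delta_s$ others. Greedy coloring places them in $s\Delta_s$ layers, and one more layer cancels the swap. □

## 5 Sparsity and Simulation Guarantees

### 5.1 Exact localization

**Theorem 5.1** (Sparse and classical metric). *Suppose the circuit is $(s,0)$-localized at $\theta$. Then:*

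*(a) $d_\Omega\le 2Ls\Delta_s$ for every truncation level $k$.*

*(b) Each row of $F$ has at most $2Ls^2\Delta_s^2$ nonzero entries, and $\|F\|\le8Ls\Delta_s$.*

*(c) Given $\theta$ and the Pauli expansions of the propagated generators, $F$ can be computed exactly with $2^{O(s^2\Delta_s)}\,pL$ arithmetic operations.*

*Proof outline.* Theorem 4.1 bounds the number of generators that touch a qubit. It also shows that a local expectation in $\psi$ is determined by boundedly many first-layer generators. See Appendix B. □

For fixed $s$ and $L$, part (a) makes the factor $d_\Omega^2$ in [14, Corollary 5.2] independent of $n$, for any connectivity. Part (c) computes the exact metric without measurements, including the entries that the mask discards.

### 5.2 Approximate localization

**Theorem 5.2** (Stable simulation). *For every $s$ there is a constant $C_s$ with the following property. Given $\theta$, $\tau$ and the approximants of an $(s,\tau)$-localized circuit, a deterministic classical algorithm computes any entry of $F$ to additive error $C_sn\tau$, using at most $C_sn$ arithmetic operations.*

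The proof is given in Appendix C. When $\tau_{\max}<1$, every parameter is active, and the truncation bound of [14, Equation (11)] reads $4p\tau_{\max}(2+\tau_{\max})$. It tends to zero only if $n\tau_{\max}\to0$. Thus, when the truncated supports are bounded and that bound tends to zero, every metric entry can be computed classically with vanishing error. Our guarantee is entrywise, while theirs is in operator norm.

## 6 Extremal Circuits

### 6.1 Factorial growth

**Proposition 6.1** (Optimal rate). *For every $s\ge2$ there is a CNOT circuit on $n\ge(s-1)!$ qubits whose forward cones have size $s$ and which has a backward cone of size $n$. There is also an $(s,0)$-localized circuit on these qubits, with $L=2$, for which $d_\Omega\ge n$ at $k=s$ and $F$ has an $n\times n$ principal block with all entries equal to $4$.*

*Proof.* Place the qubits on a rooted tree in which each vertex at depth $t$ has $s-1-t$ children. The tree has $(s-1)!$ leaves. Define $W|y\rangle=|x\rangle$ by $x_{\rm root}=y_{\rm root}$ and $x_v=y_v\oplus y_{\mathrm{parent}(v)}$. Then

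$$WZ_vW^\dagger=\prod_{u\text{ on the path from the root to }v}Z_u,\qquad WX_vW^\dagger=X_v\prod_{u\text{ a child of }v}X_u .$$

A vertex at depth $t$ has a forward cone of size $(t+1)+(s-1-t)=s$, and every forward cone contains the root.

Now take $V_1=W^\dagger$ and $V_2=W$, with all angles zero except $\alpha_{1,\rm root}=-\pi/4$. Then $W_1=I$ and $W_2=W$, so the circuit is $(s,0)$-localized. Its output is $|+\rangle_{\rm root}|0\cdots0\rangle$. The $n$ generators $WZ_vW^\dagger$ all contain the root in their supports and act on this state as $Z_{\rm root}$. Each of their pairwise covariances is therefore $1$. □

So the dependence $2^{\Theta(s\log s)}$ is optimal in Theorem 4.1 and in Theorem 5.1(a,b). The least forward-cone size at which one output can depend on all $n$ inputs is $\Theta(\log n/\log\log n)$.

### 6.2 Constant truncation error

**Theorem 6.2** (Hardness). *Fix $\tau\in(0,1/2]$. There is $s=O(\log(1/\tau))$ for which the following promise problem is BQP-hard. The input is a circuit with $L=2$, given by its gates, together with its approximants and an index $j$. The circuit is $(s,\tau)$-localized at $\theta=0$ and has $\tau_{\max}\le\tau$ at $k=s$. The generator $\widetilde G_j$ is a single-qubit Pauli. Decide whether $F_{jj}=F^{(\Omega)}_{jj}$ is at least $3$ or at most $1$.*

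*Proof outline.* A tree of constant-size gates produces a qubit in the state $|0\rangle$ on which every propagated input Pauli acts only weakly. We rotate this qubit by an average over many copies of a BQP computation. The rotation changes each generator very little, but it changes the variance of $Z$ on that qubit by a constant. See Appendix D. □

A constant number of shadow snapshots decides this problem. Unless BQP is classically tractable, the error $C_sn\tau$ in Theorem 5.2 therefore cannot be replaced by a function of $\tau$ alone that vanishes as $\tau\to0$.

## 7 Discussion

For unitaries on qubits, locality in one direction implies locality in the other, at a cost of $2^{\Theta(s\log s)}$. For locality-aware natural gradient, bounded supports therefore already guarantee a sparse mask. At fixed support size, a superpolynomial quantum advantage in estimating the metric must come from the discarded tails of the generators. Tails of arbitrarily small constant norm can supply one.

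The simulation is asymptotic and its constants are very large. It does not cover the experiments of [14], where truncation is lossy and supports are not small compared with $n$. Our hypothesis also concerns supports rather than Pauli weight. Generators with at most $M$ terms of weight at most $k$ satisfy it with $s=2kM$. Passing from weight alone to support needs a junta bound of the kind conjectured by Montanaro and Osborne [13].

Three questions remain. The constant in the exponent $s\log s$ lies between $1$ and $3$. Errors between $1/n$ and a constant are not classified. Finally, we do not know the complexity of the exactly localized case when $s$ grows logarithmically. Appending the tree of Proposition 6.1 to a constant-depth circuit shows that this case includes estimating the magnitude of a global Pauli mean value of a shallow circuit with arbitrary connectivity [3].

## A Proof of Light-Cone Reversal

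Write $\mathsf A_i=W\mathsf M_iW^\dagger\subseteq\mathsf M_{S_i}$. These algebras commute pairwise.

### A.1 Two standard lemmas

Expand an operator as $a=\sum_Pa_P\otimes P$, where $P$ ranges over Pauli strings outside $C$ and $a_P\in\mathsf M_C$. We call the $a_P$ the *$C$-slices* of $a$.

**Lemma A.1** (Slices, after [4, 17]). *If $\operatorname{supp}a\cap\operatorname{supp}a'\subseteq C$, then every slice satisfies $\|[a_P,a']\|_2\le\|[a,a']\|_2$. In particular, if $a$ and $a'$ commute, then each slice of $a$ commutes with $a'$ and with each slice of $a'$.*

*Proof.* The strings $P$ that occur act on $\operatorname{supp}a\setminus C$, where $a'$ is trivial. Hence $[a,a']=\sum_P[a_P,a']\otimes P$, and this sum is orthogonal. For the last claim, apply the inequality again to the pair $(a',a_P)$. □

**Lemma A.2** (Finner's inequality for commuting projectors). *Let $E_1,\dots,E_m$ be commuting projectors on $n$ qubits. Suppose each qubit lies in the support of at most $s$ of them. Then*

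$$\big(\overline{\mathrm{tr}}(E_1\cdots E_m)\big)^s\le\prod_c\overline{\mathrm{tr}}E_c .$$

*Proof.* Assume $E=E_1\cdots E_m\ne0$, and let $\mathrm H$ denote base-two entropy in the state $E/\mathrm{tr}E$. Put $d_i=1-\mathrm H(i\mid1,\dots,i-1)\ge0$. By the chain rule, $\sum_id_i=-\log_2\overline{\mathrm{tr}}E$.

Let $J_c=\operatorname{supp}E_c$. The marginal on $J_c$ lies in the range of $E_c$, which gives the first inequality below. The second follows from the chain rule and strong subadditivity [11], which says that conditioning on more systems cannot increase entropy:

$$-\log_2\overline{\mathrm{tr}}E_c\le|J_c|-\mathrm H(J_c)\le\sum_{i\in J_c}d_i .$$

Summing over $c$ counts each $d_i$ at most $s$ times. □

### A.2 Groups of inputs that meet only in a core

**Lemma A.3** (Core capacity). *Let $C$ be a set of outputs and let $\mathcal I_1,\dots,\mathcal I_m$ be disjoint sets of inputs. Suppose the sets $\bigcup_{i\in\mathcal I_c}S_i\setminus C$ are pairwise disjoint. Let $\mathsf B_c\subseteq\mathsf M_C$ be the unital $*$-algebra generated by the $C$-slices of all elements of $\mathsf A_i$, $i\in\mathcal I_c$. On the Hilbert–Schmidt space $\mathsf M_C$, let $\Pi_c$ project onto the orthogonal complement of the commutant of $\mathsf B_c$. Then*

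$$\sum_c\Pi_c\preceq s|C|\cdot\mathrm{id}.$$

*Proof.* By Lemma A.1, the algebras $\mathsf B_c$ commute pairwise.

We claim that each $\mathsf A_l$ fails to commute with at most $s$ of them. This is clear if $S_l\cap C=\emptyset$. Otherwise $|S_l\setminus C|\le s-1$. By Lemma A.1, $\mathsf A_l$ commutes with $\mathsf B_c$ unless $l\in\mathcal I_c$ or $S_l$ meets $\bigcup_{i\in\mathcal I_c}S_i\setminus C$. The first case occurs for at most one $c$, and the second for at most $s-1$.

The projector $\mathrm{id}-\Pi_c$ is the average of conjugation by the unitaries of $\mathsf B_c$. It therefore commutes with left and right multiplication by elements of every other $\mathsf B_{c'}$. In particular, the $\Pi_c$ commute. It remains to show that if a nonzero operator $O$ lies in the range of $\Pi_c$ for every $c$ in a set $\mathcal Z$, then $|\mathcal Z|\le s|C|$.

Pick $c\in\mathcal Z$. The operator $O$ is not in the commutant of $\mathsf B_c$, so some projector $E_c\in\mathsf B_c$ has $[E_c,O]\ne0$. This commutator still lies in the range of $\Pi_{c'}$ for the other $c'\in\mathcal Z$. Repeating the step gives commuting projectors $E_c\in\mathsf B_c$ with

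$$0\ne\Big(\prod_{c\in\mathcal Z}\mathrm{ad}_{E_c}\Big)O=\sum_{y,y'\in\{0,1\}^{\mathcal Z}}\ \prod_{c\in\mathcal Z}(y_c-y'_c)\;E(y)\,O\,E(y').$$

Here $E(y)$ projects onto the joint eigenspace where $E_c=y_c$ for all $c$. So there are complementary strings $y$ and $\bar y$ for which $E(y)$ and $E(\bar y)$ are both nonzero. Both lie in $\mathsf M_C$, so each has normalized trace at least $2^{-|C|}$.

By the claim, each input lies in the support of at most $s$ of the operators $W^\dagger E_cW$. Apply Lemma A.2 to the factors of $W^\dagger E(y)W$ and to those of $W^\dagger E(\bar y)W$, and multiply the results:

$$4^{-s|C|}\le\prod_{c\in\mathcal Z}\overline{\mathrm{tr}}E_c\,(1-\overline{\mathrm{tr}}E_c)\le4^{-|\mathcal Z|}.\qquad\square$$

### A.3 Proof of Theorem 4.1

**One projector per input.** Fix an output $x$. For each $i\in I_x$, choose $a_i\in\mathsf A_i$ and $\sigma_i\in\mathsf M_x$ with $\delta_i=[a_i,\sigma_i]\ne0$. Regard the space of all operators as the Hilbert space $\bigotimes_y\mathsf M_y$, of dimension $4^n$. Let $Q_i$ be the orthogonal projector onto the subspace $\delta_i\otimes\mathsf M_{[n]\setminus S_i}$. Its rank is at least $4^{n-s}$.

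In the setting of Lemma A.3, extend $\Pi_c$ by the identity on the factors outside $C$. We claim that

$$x\in C\subseteq S_i\ \text{ and }\ i\in\mathcal I_c\quad\Longrightarrow\quad\Pi_cQ_i=Q_i.\tag{2}$$

Indeed, every $C$-slice of $\delta_i$ has the form $[b,\sigma_i]$ with $b\in\mathsf B_c$. If $z$ is in the commutant of $\mathsf B_c$, then $\mathrm{tr}(z^\dagger[b,\sigma_i])=\mathrm{tr}([z^\dagger,b]\sigma_i)=0$. So every slice lies in the range of $\Pi_c$.

**Choice of the core.** Give each input a new private label, and let $\hat S_i$ be $S_i$ together with the label of $i$. For a set $C$ of outputs and labels with $x\in C$, define

$$\Phi_C=\sum_{i\in I_x:\ C\subseteq\hat S_i}Q_i .$$

Put $m=3s^2$ and $K=3s^3$. Choose $C$ to maximize $K^{|C|}\|\Phi_C\|$, and let $\lambda=\|\Phi_C\|>0$. Then $C\subseteq\hat S_i$ for some $i$. By maximality,

$$\|\Phi_{C\cup D}\|\le K^{-|D|}\lambda\qquad\text{for every }D\text{ disjoint from }C.\tag{3}$$

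Suppose that $C$ contains a label. Then $\Phi_C$ is a single projector and $|C|\le s+1$. Since the norm of $\Phi_{\{x\}}$ is at least its normalized trace,

$$K\,4^{-s}|I_x|\le K\|\Phi_{\{x\}}\|\le K^{s+1}.$$

This gives $|I_x|\le(4K)^s=\Delta_s$. It remains to exclude the case in which $C$ contains no label. In that case $|C|\le s$.

**Random coloring.** Let $v$ be a unit vector with $\Phi_Cv=\lambda v$. From now on, $i$ ranges over the inputs with $C\subseteq S_i$. Put $\Lambda_i=\hat S_i\setminus C$, so that $1\le|\Lambda_i|\le s$.

Color every output and label outside $C$ independently and uniformly with one of $m$ colors. Let $\mathcal I_c$ be the set of $i$ for which all of $\Lambda_i$ has color $c$. These sets satisfy the hypotheses of Lemma A.3 for every coloring. Define

$$v_c=\frac1\lambda\sum_{i\in\mathcal I_c}m^{|\Lambda_i|}Q_iv .$$

Then $\mathbb Ev_c=v$, and $\Pi_cv_c=v_c$ by (2). Using $m^{|\Lambda|}=\sum_{D\subseteq\Lambda}(m-1)^{|D|}$, we obtain

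$$\mathbb E\|v_c\|^2=\frac1{\lambda^2}\sum_{i,i'}m^{|\Lambda_i\cap\Lambda_{i'}|}\langle Q_iv,Q_{i'}v\rangle=\frac1{\lambda^2}\sum_{D:\,D\cap C=\emptyset}(m-1)^{|D|}\|\Phi_{C\cup D}v\|^2 .$$

Since $\Phi_{C\cup D}\succeq0$, (3) gives $\|\Phi_{C\cup D}v\|^2\le K^{-|D|}\lambda\langle v,\Phi_{C\cup D}v\rangle$. Hence

$$\mathbb E\|v_c\|^2\le\frac1\lambda\sum_i\langle v,Q_iv\rangle\Big(1+\frac{m-1}K\Big)^{|\Lambda_i|}\le\Big(1+\frac1s\Big)^s\le e .$$

By Cauchy–Schwarz,

$$1=\mathbb E\langle v,v_c\rangle=\mathbb E\langle\Pi_cv,v_c\rangle\le\big(e\,\mathbb E\|\Pi_cv\|^2\big)^{1/2}.$$

Summing over colors and applying Lemma A.3 yields

$$\frac{3s^2}e\le\mathbb E\Big\langle v,\sum_c\Pi_cv\Big\rangle\le s|C|\le s^2,$$

which is a contradiction. □

## B Proof of Theorem 5.1

**(a)** Apply Theorem 4.1 and Lemma 3.1 to each $W_t$. Every qubit then lies in the supports of at most $2L\Delta_s$ propagated generators. Each support has at most $s$ qubits, and truncation can only shrink it.

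**(b)** The unitary $U=W_1R_1$ has the same cones as $W_1$. Let $J_j$ be the union of its backward cones over $\operatorname{supp}\widetilde G_j$. Then $U^\dagger\widetilde G_jU\in\mathsf M_{J_j}$ and $|J_j|\le s\Delta_s$. An input lies in $J_j$ exactly when its forward cone meets $\operatorname{supp}\widetilde G_j$. So each input lies in at most $2Ls\Delta_s$ of the sets $J_j$.

Put $\xi_j=(U^\dagger\widetilde G_jU-\langle\widetilde G_j\rangle_\psi)|0^n\rangle$. Then $\|\xi_j\|\le1$ and $F_{jl}=4\,\mathrm{Re}\langle\xi_j,\xi_l\rangle$. The vector $\xi_j$ is supported on nonzero bit strings whose ones lie in $J_j$. Hence $F_{jl}=0$ unless $J_j$ meets $J_l$, which gives the row bound.

Each bit string occurs in at most $2Ls\Delta_s$ of the vectors $\xi_j$. Cauchy–Schwarz in each coordinate gives $\|\sum_jw_j\xi_j\|^2\le2Ls\Delta_s\sum_jw_j^2$ for real $w$. This is the norm bound.

**(c)** The operators

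$$N_i=UZ_iU^\dagger=\big(\cos2\alpha_{1,i}+\mathrm i\sin2\alpha_{1,i}\,\widetilde G_{1,i,Y}\big)\widetilde G_{1,i,Z}$$

are determined by the given data. For any operator $O$ and any set $J$ of inputs,

$$\langle0^n|\mathcal D_{[n]\setminus J}(U^\dagger OU)|0^n\rangle=\overline{\mathrm{tr}}\Big(O\prod_{i\in J}(I+N_i)\Big),\tag{4}$$

because $\mathcal D_{[n]\setminus J}(|0^n\rangle\langle0^n|)=2^{-n}\prod_{i\in J}(I+Z_i)$.

Take $J=J_j\cup J_l$, and let $O$ be $\widetilde G_j$, $\widetilde G_l$ or $\widetilde G_j\widetilde G_l$. The left side of (4) is then $\langle O\rangle_\psi$. The right side involves at most $2s+2s^2\Delta_s$ qubits, so it takes $2^{O(s^2\Delta_s)}$ operations. The sets $J_j$, and the at most $2pLs^2\Delta_s^2$ intersecting pairs, are found from the lists of supports. □

## C Proof of Theorem 5.2

Put $\varepsilon=3\tau$. We may assume that $n\varepsilon$ is below a small constant depending on $s$. Otherwise the output $0$ suffices, because $|F_{jl}|\le4$.

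Let $a_{i,1}$ and $a_{i,2}$ be the first-layer generators at qubit $i$, and let $a_{i,3}=\mathrm ia_{i,1}a_{i,2}$. Define $a'_{i,\mu}$ in the same way from the approximants. In this appendix, $S_i$ denotes their joint support. Then $|S_i|\le s$, $\|a'_{i,\mu}-a_{i,\mu}\|\le\varepsilon\le1$, and

$$\|[a'_{i,\mu},a'_{l,\nu}]\|\le6\varepsilon\qquad(i\ne l).\tag{5}$$

Set $a_{l,0}=I$. The products $\prod_la_{l,\mu_l}$ form an orthonormal basis of operators. The squared weight of an operator $u$ on basis elements with $\mu_l\ne0$ is

$$\mathrm{Inf}_l(u)=\tfrac18\sum_{\mu=1}^3\|[u,a_{l,\mu}]\|_2^2 .$$

Define

$$w_i(x)=\max_\mu\|a'_{i,\mu}-\mathcal D_xa'_{i,\mu}\|_2,\qquad\eta(m)=10\cdot2^s\varepsilon\sqrt m,$$

and put $q=2(s+1)4^s$ and $\Gamma=(s+1)!\,q^{s+1}$.

Call an integer $m\ge1$ *admissible* if it has the following property. For every set $C$ of at most $s$ outputs and every $u\in\mathsf M_C$ with $\|u\|_2=1$, one can remove at most $m$ inputs so that the remaining $\mathrm{Inf}_l(u)$ sum to at most $1/8$.

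### C.1 Few inputs reach an output appreciably

The next lemma replaces the entropy argument of Appendix A by an Efron–Stein argument [5], which tolerates errors.

**Lemma C.1.** *If $m$ is admissible, then for each output $x$ at most $\Gamma$ inputs have $w_i(x)>\eta(m)$.*

*Proof.* Suppose there are more. Pad their sets $S_i$ to size $s+1$ with private elements. The Erdős–Rado lemma [6] states that any family of more than $r!\,q^r$ distinct $r$-sets contains $q+1$ sets whose pairwise intersections are all equal. We obtain $q+1$ inputs whose sets $S_i$ intersect pairwise in a set $C$ containing $x$.

Fix one of these inputs $i$. The operator $a'_{i,\mu}$ attaining $w_i(x)$ has at most $4^s$ nonzero $C$-slices. So the traceless part $b_i$ of some slice satisfies $2^{-s}\eta(m)<\|b_i\|_2\le2$. Let $u_i=b_i/\|b_i\|_2$, and let

$$\mathcal J_i=\{i\}\cup\{l:S_l\cap(S_i\setminus C)\ne\emptyset\}.$$

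For $l\notin\mathcal J_i$, Lemma A.1 and (5) give $\|[b_i,a_{l,\mu}]\|_2\le6\varepsilon+2\varepsilon\|b_i\|_2\le10\varepsilon$. Hence $\mathrm{Inf}_l(u_i)\le3/(8m)$. Admissibility now gives $\sum_{l\notin\mathcal J_i}\mathrm{Inf}_l(u_i)\le3/8+1/8=1/2$.

Let $\mathcal P_i$ project onto the span of the nonidentity basis elements that have $\mu_l=0$ outside $\mathcal J_i$. Since $u_i$ is traceless, $\|\mathcal P_iu_i\|_2^2\ge1/2$. The sets $S_i\setminus C$ are disjoint, so each input lies in at most $s+1$ of the $\mathcal J_i$. Therefore $\sum_i\mathcal P_i\preceq(s+1)\,\mathrm{id}$. With $\mathcal P_C$ the projector onto $\mathsf M_C$,

$$\frac{q+1}2\le\sum_i\mathrm{Tr}(\mathcal P_i\mathcal P_C)\le(s+1)4^s=\frac q2,$$

which is a contradiction. □

**Lemma C.2.** *The value $m=s\Gamma$ is admissible.*

*Proof.* The value $m=n$ is trivially admissible. Given $C$ and $u$, remove every input $l$ that has $w_l(y)>\eta(n)$ for some $y\in C$. By Lemma C.1, at most $s\Gamma$ inputs are removed.

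We have $\|u\|\le2^{s/2}$, and $u$ commutes with $\mathcal D_Ca'_{l,\mu}$. So every remaining $l$ satisfies

$$\|[u,a_{l,\mu}]\|_2\le2\|u\|\,\|a_{l,\mu}-\mathcal D_Ca'_{l,\mu}\|_2\le2^{1+s/2}\big(\varepsilon+\sqrt s\,\eta(n)\big).$$

The remaining influences sum to at most $2^{O(s)}n^2\varepsilon^2$. This is at most $1/8$ by our assumption on $n\varepsilon$. □

### C.2 The algorithm

Let $O$ be an approximant or a product of two approximants, and let $C=\operatorname{supp}O$. Then $|C|\le2s$ and $\|O\|\le4$. In one pass over the inputs, compute

$$J=\{i:w_i(x)>\eta(s\Gamma)\text{ for some }x\in C\}.$$

By Lemmas C.1 and C.2, $|J|\le2s\Gamma$.

For $i\notin J$, the operator $a'_{i,\mu}-\mathcal D_Ca'_{i,\mu}$ acts on at most $s$ qubits. Its operator norm is therefore at most $2^{s/2}\sqrt{2s}\,\eta(s\Gamma)=O_s(\tau)$. It follows that $\|[O,a_{i,\mu}]\|=O_s(\tau)$.

The map $\mathcal D_i$ averages over conjugation by the four operators $U^\dagger a_{i,\mu}U$, $0\le\mu\le3$. So it moves $U^\dagger OU$ by $O_s(\tau)$. Telescoping over $i\notin J$ and using contractivity gives

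$$\|U^\dagger OU-\mathcal D_{[n]\setminus J}(U^\dagger OU)\|=O_s(n\tau).$$

Thus the right side of (4) equals $\langle O\rangle_\psi$ up to $O_s(n\tau)$. Evaluate it with each $N_i$ formed from the approximants. Since $|J|=O_s(1)$, this takes $O_s(1)$ operations and adds error $O_s(\tau)$. Substituting the three resulting expectations into (1), in place of those of the exact generators, adds another $O_s(\tau)$. □

## D Proof of Theorem 6.2

### D.1 A qubit that every input reaches only weakly

**Lemma D.1.** *There is an absolute constant $b$ with the following property. For every $h\ge1$ there is a unitary $V_{\rm tree}$ on $b^h$ qubits, with a distinguished qubit $o$, that leaves $o$ in the state $|0\rangle$ on the all-zero input. For each input, its forward cone together with $o$ has at most $bh$ qubits. Every single-qubit Pauli $\sigma$ satisfies*

$$V_{\rm tree}\,\sigma\,V_{\rm tree}^\dagger=K_0\otimes I_o+\sum_{a\in\{X,Y,Z\}}K_a\otimes a_o,\qquad\sum_a\|K_a\|\le2^{-h}.\tag{6}$$

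*Proof.* First let $h=1$. Place one qubit on each vertex and each edge of the complete graph on $576$ vertices, and let $b$ be the total number of qubits. We use the standard edge strings

$$\gamma_v=\prod_{w>v}X_{vw}\prod_{w<v}Z_{wv},$$

which anticommute pairwise. Put

$$f=\frac1{24}\sum_v\gamma_v\otimes|0\rangle\langle1|_v .$$

The cross terms cancel, so $f^2=0$ and $ff^\dagger+f^\dagger f=I$. Hence $f$ generates a unital copy of the one-qubit algebra, and some unitary $g$ satisfies $gfg^\dagger=|0\rangle\langle1|_o$. We call $o$ the exit of $g$. Since $f|0^b\rangle=0$, the exit is in the state $|0\rangle$ on the all-zero input.

Each qubit occurs in at most two terms of $f$, so $\|[\sigma,f]\|\le4/24$. The commutators of $G=g\sigma g^\dagger$ with $X_o$ and with $Y_o$ therefore have norm at most $1/3$. Given $a$, choose $a'\in\{X,Y\}$ that anticommutes with it. Then $K_a$ is the coefficient of $a_o$ in $\frac12(G-a'_oGa'_o)$, so $\|K_a\|\le1/6$. This proves (6) for $h=1$.

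For general $h$, apply $g$ to disjoint blocks of $b$ qubits, then to blocks of their exits, and so on for $h$ levels. Every exit is in the state $|0\rangle$ on the all-zero input. Each input reaches only the $h$ blocks on its path to the final exit. Qubits other than exits are never touched again, so each level multiplies $\sum_a\|K_a\|$ by at most $1/2$. □

### D.2 The reduction

Put $h=\lceil\log_2(2/\tau)\rceil$ and $k=s=bh$. Given a circuit $Q$ on $w$ qubits, it is BQP-hard to decide whether $\mu=\langle0^w|Q^\dagger Z_1Q|0^w\rangle$ is at least $0.99$ or at most $-0.99$.

Add to the tree $M=\lceil2(3w+3k+4)^k/\tau\rceil$ registers of $w+k$ qubits each. On register $r$, let $O_r=Q^\dagger Z_1Q\otimes Z^{\otimes k}$. The $O_r$ are commuting involutions, and all their Pauli terms have weight above $k$. Define

$$\bar O=\frac1M\sum_rO_r,\qquad B=\exp\!\Big(-\frac{\mathrm i\pi}8Y_o(I+\bar O)\Big),\qquad V_1=BV_{\rm tree},\qquad V_2=I .$$

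The unitary $B$ is a product of Pauli rotations conjugated by copies of $Q$. For fixed $\tau$, the tree has constant size and $M$ is polynomial in $w$. So the whole circuit has polynomial size.

**Localization and truncation.** At $\theta=0$, the second-layer generators are single-qubit Paulis. The first-layer generators are $\widetilde G=V_1\sigma V_1^\dagger$ for single-qubit Paulis $\sigma$. There are two cases.

Suppose $\sigma$ acts on the tree. Then $\widetilde G=K_0+\sum_aK_a\otimes Ba_oB^\dagger$. This is within $2\cdot2^{-h}\le\tau$ of the operator in (6), which we take as its approximant. Each $Ba_oB^\dagger$ is a linear combination of operators $a'_o\prod_{r\in A}O_r$. In $\widetilde G$, the terms with $A\ne\emptyset$ have weight above $k$, and the others act on at most $bh=k$ qubits. So $T_k\widetilde G=\mathcal D_{\rm reg}\widetilde G$, where $\mathcal D_{\rm reg}$ deletes the terms acting on the added registers. This map fixes $K_0$, which gives $\|\widetilde G-T_k\widetilde G\|\le2\sum_a\|K_a\|\le\tau$.

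Suppose $\sigma$ acts on register $r$. Only the factor $\exp(-\mathrm i\pi Y_oO_r/(8M))$ of $B$ can affect it. So $\widetilde G=\sigma+E$, where $\|E\|\le1/M\le\tau$ and $E$ acts on at most $w+k+1$ qubits. We take $\sigma$ as its approximant. These qubits carry at most $(3w+3k+4)^k$ Pauli strings of weight at most $k$, and each coefficient of $E$ has modulus at most $1/M$. Hence $\|\widetilde G-T_k\widetilde G\|=\|E-T_kE\|\le\tau$.

The circuit is therefore $(s,\tau)$-localized with explicit approximants, and $\tau_{\max}\le\tau$.

**The metric entry.** Let $j$ be the second-layer parameter with generator $Z_o$. Truncation does not change this generator, and the mask keeps the diagonal. So $F^{(\Omega)}_{jj}=F_{jj}=4(1-\langle Z_o\rangle_\psi^2)$. Qubit $o$ is in the state $|0\rangle$ just before $B$ acts, which gives

$$\langle Z_o\rangle_\psi=\langle0\cdots0|\cos\!\big(\tfrac\pi4(I+\bar O)\big)|0\cdots0\rangle .$$

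For $z\in[-1,1]$ we have $\max(0,-z)\le\cos(\frac\pi4(1+z))\le1-z$. The mean of $\bar O$ in the all-zero state is $\mu$.

- If $\mu\ge0.99$, then $0\le\langle Z_o\rangle_\psi\le0.01$, so $F_{jj}\ge3$.
- If $\mu\le-0.99$, then $\langle Z_o\rangle_\psi\ge0.99$, so $F_{jj}\le1$. □
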